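\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{theorem}[Lemma]{Theorem}
\newtheorem{proposition}[Lemma]{Proposition}
\newtheorem{corollary}[Lemma]{Corollary}
\newtheorem{assumption}[Lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[Lemma]{Remark}
\newtheorem{example}[Lemma]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Var}{\mathrm{Var}}

\title{Detection Thresholds of $L^p$ Cusum Tests, $1\le p<\infty$,\\ for an Arbitrary Gaussian Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cusum tests for a change in the mean of functional data that are based on an $L^p$ norm, $1\le p<\infty$, or on any Orlicz norm with a doubling Young function. We determine the size at which a change of any given shape becomes detectable. The result holds for every even number of independent Gaussian curves with positive variance, and in the limit for time series that obey an invariance principle. The threshold is an explicit functional of the change and the covariance kernel. It is exact up to constants that depend only on the level, the target power and the doubling constant, and the correlations along the curves are arbitrary. It follows that the $L^1$ norm can improve on the $L^2$ norm by more than a constant only if the variance is not constant. For constant variance, or standardized curves, a single test based on an exponential Orlicz norm matches each of these norms up to a constant, against every change and under every correlation. For a class of rough noises and interior change points this test is optimal up to a constant among all tests, when only the heights of the change are known and not their signs or positions.
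\end{abstract}

\section{Introduction}\label{sec1}

\textbf{Retrospective Change Point Detection.}
Let $X_i=\mu_i+\epsilon_i$, $i=1,\dots,n$, be random functions on $[0,1]$ with centered errors. The mean equals $\mu^{(1)}$ up to an unknown time $k^*=ns^*$ and $\mu^{(2)}$ afterwards. With $\Phi=\mu^{(1)}-\mu^{(2)}$, the hypotheses are
\[
H_0:\Phi=0\qquad\text{vs}\qquad H_1:\Phi\neq0 .
\]

\textbf{Cusum Statistics and the Choice of Norm.}
The usual tests reject for large values of $\sup_s\norm{\U_n(s)}$, where
\[
\U_n(s)=\frac1n\Big(\sum_{i=1}^{ns}X_i-s\sum_{i=1}^nX_i\Big)
\]
and sums are interpolated linearly. \citet{Bastian} asked which norm should be used. He compared the $L^1$, $L^2$ and supremum norms through an approximation of their power at two extremes, a constant change and a very narrow bump. On the basis of this comparison and of simulations he recommended the $L^1$ norm, with a supremum norm component added for sparse changes. He left the cases between the extremes open, because they depend on the covariance of the errors.

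We find this dependence for all finite $p$. Let $C$ be the (long run) covariance kernel and $v(t)^2=C(t,t)$. Put $\theta=\sqrt n\,(s^*\wedge(1-s^*))\Phi$. In the Gaussian model the $L^p$ test passes from having almost no power to having almost full power where
\begin{equation}\label{intro}
\int_0^1\theta(t)^2\big(v(t)\vee|\theta(t)|\big)^{p-2}dt\;\asymp\;
\Big(\int_0^1\!\!\int_0^1 v(t)^{p-2}v(u)^{p-2}C(t,u)^2\,dt\,du\Big)^{1/2}.
\end{equation}
The constants do not depend on $C$, $\Phi$, $s^*$ or $n$.

\medskip
\textbf{Literature Review.}
Fully functional cusum tests were developed by \citet{Sharipov} and \citet{Aue} for the $L^2$ norm and by \citet{Dette} for the supremum norm. \citet{Kirch} and \citet{Zhao} use Hilbert norms adapted to the covariance.

The power of $p$-norm tests has mainly been studied for vectors with independent coordinates, see \citet{Ingster} and \citet{Pinelis}. The work closest to ours is \citet{KP1}. For an observation from $\mathcal N(\theta,I_d)$ they show that the $p$-norm test is consistent exactly when $d^{-1/2}\sum_i\theta_i^2(1\vee|\theta_i|)^{p-2}\to\infty$. They deduce that the consistency sets increase with $p$ and construct a test that dominates them all. Their criterion is the ratio of the two sides of \eqref{intro} for independent coordinates. In that model their analysis also covers $p<1$ and $p=\infty$. \citet{KP2} treat covariance matrices with eigenvalues bounded above and below by whitening the data, which is not possible for a compact covariance operator. \citet{He} and \citet{Zhang} use $U$-statistics for sums of powers under weak dependence across coordinates. \citet{GF1,GF2} bootstrap $\ell_p$ statistics under general covariances.

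For $p=2$ the role of the Hilbert--Schmidt norm of $C$ is known, both for separation rates \citep{BF} and for anti-concentration \citep{GNSU}. We know of no matching necessary and sufficient condition for $p\ne2$ and a general covariance, even for a single Gaussian vector.

Combining an integral norm with the supremum norm goes back to \citet{Fan}. Optimal sparse detection is treated by \citet{Baraud}, \citet{Ingster} and \citet{DJ}, and for change points by \citet{Liu}. \citet{WYT} show that for sparse vectors in correlated noise the Frobenius norm of the covariance replaces $\sqrt d$ in the minimax rates. Our exponential statistic is modelled on the likelihood ratios of this literature.

\medskip
\textbf{Main Contributions.}
All results concern the Gaussian model of Section \ref{sec2}.
\begin{enumerate}
\item[i)] For each Orlicz norm with a doubling Young function we bound the power from both sides in terms of one explicit index, uniformly over all covariances and changes (Theorem \ref{main}).
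\item[ii)] For constant variance we obtain the thresholds of all $L^p$ tests, $p<\infty$, along Bastian's whole family of bumps (Corollary \ref{bump}). For varying variance either of $L^1$ and $L^2$ can beat the other by an arbitrary factor, even against a constant change (Example \ref{hetero}).
\item[iii)] We give an exponential test that dominates each of these norms up to a constant factor in the size of the change (Theorem \ref{exp}). It contains a weight, which is the same for all norms when the variance is constant. For varying variance no single test can do this (Proposition \ref{nosingle}).
\item[iv)] For rough noises such as the Ornstein--Uhlenbeck process and interior change points, no test improves on the exponential test by more than a constant against changes with given heights and unknown signs and positions (Theorem \ref{opt}).
\end{enumerate}

\textbf{Detailed Explanation of Contributions.}
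The left side of \eqref{intro} is the amount by which the change raises the mean of the $p$-th power of the norm. The right side bounds its standard deviation under $H_0$. Chebyshev's inequality then gives a sufficient condition for detection, once the supremum over $s$ is controlled.

Necessity is harder. A norm of a Gaussian vector can be almost constant with high probability and owe its variance to rare events. The test may then detect changes far smaller than the variance suggests. We have to exclude this for every covariance. No central limit theorem is available, and for $p=1$ the norm is not strictly convex. We use a second difference argument to find probability mass well below the critical value at one time point. The Gaussian correlation inequality carries this over to the whole cusum process, and log-concavity turns it into a bound on the power.

We do not obtain a formula for the supremum norm. The constants are not optimized, and the finite sample effects of heavy tails are outside the model.

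\medskip
\textbf{Structure of the Paper.}
Section \ref{sec2} introduces the model and Section \ref{sec3} states the main result. Section \ref{sec4} compares the norms and studies the exponential test. Section \ref{sec5} contains the proofs.

\section{$L^\varphi$ valued random variables}\label{sec2}

A \emph{doubling Young function} is an even convex $\varphi:\R\to[0,\infty)$ that vanishes only at $0$ and satisfies $\varphi(2x)\le\Lambda\varphi(x)$ for some $\Lambda$ and all $x$. The Orlicz space $L^\varphi$ carries the norm
\[
\norm{f}_\varphi=\inf\Big\{\lambda>0:\int_0^1\varphi(f(t)/\lambda)\,dt\le1\Big\}.
\]
The choice $\varphi(x)=|x|^p$ gives $L^p$ with $\Lambda=2^p$, and we then write $p$ for the subscript $\varphi$. Huber's function is another example.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[A1)] $C(t,u)=v(t)v(u)\rho(t,u)$, where $v$ is positive and measurable and $\rho(t,u)=\langle e_t,e_u\rangle$ for a measurable family of unit vectors $e_t\in\ell^2$.
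\item[A2)] $\varphi$ is a doubling Young function with constant $\Lambda$, and $v\in L^\varphi$.
\end{enumerate}
\end{assumption}

Let $B_1,B_2,\dots$ be independent Brownian bridges. For $s^*\in(0,1)$ define
\[
Z(s,t)=2\sum_je_{t,j}B_j(s),\qquad
w(s)=\frac{2(s\wedge s^*-ss^*)}{s^*\wedge(1-s^*)},\qquad
Y_\theta(s)=vZ(s)+w(s)\theta .
\]
We take a jointly measurable version of $Z$ that is continuous in $s$. Each $Z(1/2,t)$ is standard normal, and
\begin{equation}\label{basic}
0\le w\le2,\qquad w(1/2)=1,\qquad \p\big(\sup_s|Z(s,t)|>x\big)\le2e^{-x^2/2}.
\end{equation}
Fix a closed set $I\subset[0,1]$ that contains $1/2$. Let $q_\varphi$ be the $(1-\alpha)$-quantile of $\sup_{s\in I}\norm{Y_0(s)}_\varphi$, where $\alpha\in(0,1)$. We study
\[
\Pow_\varphi(\theta)=\p\Big(\sup_{s\in I}\norm{Y_\theta(s)}_\varphi>q_\varphi\Big).
\]

\textbf{Discussion of the Assumptions.}
Apart from $v>0$, A1) only says that $C$ is the covariance of a measurable process. Low rank, long range and discontinuous kernels are allowed, and Gaussian vectors are included as step functions. A2) ensures that the noise lies in $L^\varphi$. For $p=1$ it reads $\int v<\infty$.

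Suppose the errors are independent Gaussian with covariance $C$ and $n$ is even. On $I=\{0,1/n,\dots,1\}$ the process $2\sqrt n\,\U_n$ has the law of $Y_\theta$ with $\theta=\sqrt n(s^*\wedge(1-s^*))\Phi$. By convexity the cusum statistic attains its supremum on this grid. So $\Pow_\varphi(\theta)$ is the exact power of the level $\alpha$ cusum test, and $C$ may vary with $n$ in any way. The choice $I=[0,1]$ gives the limit for time series, see Corollary \ref{ts}.

\section{Change Point Detection: The power of a norm}\label{sec3}

The power does not change when $v$ and $\theta$ are multiplied by the same constant. We therefore choose the unit of measurement such that $\norm v_\varphi=1$, that is $\int\varphi(v)=1$. Define
\begin{align*}
\kappa_\varphi&=\Big(\iint\varphi(v(t))\,\varphi(v(u))\,\rho(t,u)^2\,dt\,du\Big)^{1/2},\\
D_\varphi(\theta)&=\int\varphi\big(v(t)\vee|\theta(t)|\big)\Big(\frac{\theta(t)^2}{v(t)^2}\wedge1\Big)dt,\\
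S_\varphi(\theta)&=\inf\{\lambda>0:D_\varphi(\theta/\lambda)\le\kappa_\varphi\}.
\end{align*}
The index is homogeneous: $S_\varphi(a\theta)=|a|S_\varphi(\theta)$. For $L^p$ the normalization of $v$ is unnecessary, and $D_p$ and $\kappa_p$ are the two sides of \eqref{intro}.

\begin{theorem}\label{main}
Grant A1) and A2). There are $c_1,c_2>0$, depending only on $\alpha$ and $\Lambda$, such that for all $\theta\in L^\varphi$
\begin{equation}\label{bounds}
\max\big\{\alpha,\;1-2e^{-c_1S_\varphi(\theta)^2}\big\}\;\le\;\Pow_\varphi(\theta)\;\le\;\alpha+c_2S_\varphi(\theta).
\end{equation}
\end{theorem}

Fix a target power $\beta\in(\alpha,1)$. The \emph{detection threshold} of a shape $\Phi\ne0$ in $L^\varphi$ is $a_\varphi(\Phi)=\inf\{a>0:\Pow_\varphi(a\Phi)\ge\beta\}$.

\begin{corollary}\label{thr}
Grant A1) and A2).
\begin{enumerate}
\item[i)] $a_\varphi(\Phi)\asymp1/S_\varphi(\Phi)$, with constants depending only on $\alpha,\beta,\Lambda$.
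\item[ii)] Let $C$, $\varphi$, $I$, $s^*$ and $\theta$ vary along a sequence, with $\alpha$ and $\Lambda$ fixed. Then $\Pow_\varphi(a\theta)\to1$ for every $a>0$ if and only if $D_\varphi(\theta)/\kappa_\varphi\to\infty$. Likewise $\Pow_\varphi(a\theta)\to\alpha$ for every $a>0$ if and only if $D_\varphi(\theta)/\kappa_\varphi\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}
The factor $a$ in ii) cannot be dropped. Let $v=1$, $\rho=1$ and $s^*=1/2$, and let $\theta$ equal $a$ on $[0,1/2]$ and $-a$ elsewhere. The $L^1$ statistic is $\max\{\sup_s|Z(s,0)|,a\}$. Its power jumps from $\alpha$ to $1$ at the finite value $S_1(\theta)=a=q_1$.
\end{remark}

\begin{corollary}\label{ts}
Grant A1) and A2) and let $I=[0,1]$. Suppose $n^{-1/2}\sum_{i\le ns}\epsilon_i$ converges weakly in $C([0,1],L^\varphi)$ to a Brownian motion with covariance $C$. Let $k^*/n\to s^*\in(0,1)$ and $\sqrt n(s^*\wedge(1-s^*))\Phi_n\to\theta$ in $L^\varphi$. Let $\hat q_n\to q_\varphi$ in probability, as for a consistent bootstrap. Then every limit point of $\p(2\sqrt n\sup_s\norm{\U_n(s)}_\varphi>\hat q_n)$ satisfies the bounds in \eqref{bounds}.
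\end{corollary}

\section{Power Comparison and Enhancement}\label{sec4}

We begin with constant variance, which includes pointwise standardized curves. All $L^p$ norms then share the noise level
\[
\kappa=\Big(\iint\rho(t,u)^2\,dt\,du\Big)^{1/2}\in(0,1].
\]
The noise with $N$ \emph{independent cells} takes independent standard normal values on $N$ intervals of equal length. It has $\kappa=N^{-1/2}$, so $\kappa^{-2}$ is an effective dimension. \citet{Bastian} considered the bumps $\Phi_\gamma(t)=e^{-\gamma(t-1/2)^2}$, $\gamma\ge0$, whose width is $\ell=(1+\gamma)^{-1/2}$.

\begin{corollary}\label{bump}
Grant A1) with $v=1$, and let $1\le p\le p'<\infty$. Then $a_{p'}(\Phi)\lesssim a_p(\Phi)$ for every nonzero $\Phi\in L^{p'}$, and
\[
a_p(\Phi_\gamma)\asymp
\begin{cases}(\kappa/\ell)^{1/2},&\ell\ge\kappa,\\ (\kappa/\ell)^{1/p},&\ell\le\kappa.\end{cases}
\]
The constants depend only on $\alpha$, $\beta$ and the exponents.
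\end{corollary}

So for every correlation the boundary between dense and sparse changes lies at width $\kappa$. Above it all finite $p$ are equivalent, and below it $L^1$ is the weakest. Any large advantage of $L^1$ must come from the way it weights regions of different variance. That effect can go in either direction.

\begin{example}\label{hetero}
Let $\eta\in(0,1/2)$. On $[0,\eta)$ let the noise be a single normal variable with standard deviation $V$. Divide $[\eta,1]$ into $J\ge\eta^{-6}$ equal cells with further independent standard normal values. Then $\kappa_p^2=\eta^2V^{2p}+(1-\eta)^2/J$. For a constant $\theta=a\le1$ and $V\ge\eta$ we have $D_1(\theta)\asymp D_2(\theta)=a^2$. Corollary \ref{thr} gives, for $\Phi=1$,
\[
V=\eta^{-1/2}:\quad a_1\asymp\eta^{1/4},\ a_2\asymp1;\qquad\qquad
V=\eta:\quad a_1\asymp\eta,\ a_2\asymp\eta^{3/2}.
\]
In the second case $L^2$ beats $L^1$ by an unbounded factor against a constant change. The opposite ranking in \citet[Section 5]{Bastian}, which concerns an approximation of the power, therefore does not carry over to the power itself.
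\end{example}

\textbf{Power enhancement.}
By Corollary \ref{bump}, faster growth of $\varphi$ helps against sparse changes and costs only a constant against dense ones. We therefore let $\varphi$ grow almost as fast as a finite variance permits. For a probability measure $\nu$ on $[0,1]$ consider
\[
T_*=\sup_{s\in I}\int\exp\Big(\frac{Y_\theta(s,t)^2}{8v(t)^2}\Big)\nu(dt).
\]
For data, $Y_\theta$ is replaced by $2\sqrt n\,\U_n$. The test rejects when $T_*$ exceeds its $(1-\alpha)$-quantile under $H_0$. It is the cusum test in an exponential Orlicz norm, whose unit ball is the corresponding sublevel set of the integral. Write $\Pow_*$ and $a_*$ for its power and threshold, and put
\[
\kappa_\nu^2=\iint\rho^2\,d\nu\,d\nu,\qquad
S_*(\theta)=\inf\Big\{\lambda>0:\int\big(e^{\theta^2/(\lambda v)^2}-1\big)d\nu\le\kappa_\nu\Big\}\in[0,\infty].
\]

\begin{theorem}\label{exp}
Grant A1).
\begin{enumerate}
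\item[i)] For all $\nu$ and all $\theta$ with $\theta/v\in L^1(\nu)$, the bounds \eqref{bounds} hold for $\Pow_*$ and $S_*$, with constants depending only on $\alpha$.
\item[ii)] Grant also A2), normalize $\norm v_\varphi=1$ and let $\nu(dt)=\varphi(v(t))dt$. For each $\varepsilon>0$ there is $M=M(\alpha,\Lambda,\varepsilon)$ such that
\[
\Pow_*(M\theta)\ge\Pow_\varphi(\theta)-\varepsilon\qquad\text{for all }\theta\in L^\varphi .
\]
If $v$ is constant, then $\nu$ is Lebesgue measure for every $\varphi$, and one test has this property for all doubling Orlicz norms.
\item[iii)] For $v=1$ and Lebesgue measure $\nu$ we have $a_*(\Phi_\gamma)\asymp\sqrt{\log(1+\kappa/\ell)}$, with constants depending only on $\alpha,\beta$.
\end{enumerate}
\end{theorem}

Multiplying $\theta$ by $M$ corresponds to multiplying the sample size by $M^2$. The statistic $T_*$ does not involve $\rho$, which enters only through the critical value. For a fixed $\nu$, Corollary \ref{ts} holds for this test if the convergences hold with $C[0,1]$ in place of $L^\varphi$ and $v$ is continuous. One may then replace $v$ by a uniformly consistent estimator.

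The dependence of $\nu$ on $\varphi$ cannot be removed, by this or any other construction.

\begin{proposition}\label{nosingle}
Let $s^*=1/2$ and $M\ge1$. There are a covariance, changes $\theta_1,\dots,\theta_J$ and exponents $p_j\in[1,2]$ with $\Pow_{p_j}(\theta_j)\ge\beta$ for all $j$, such that every level $\alpha$ test based on $Y_\theta$ has power less than $\beta$ against some $M\theta_j$.
\end{proposition}

We now compare the exponential test with arbitrary tests. Let $v=1$ and $b\in(0,1/2]$. Call the noise \emph{$b$-rough} with respect to functions $h_1,\dots,h_N$ with disjoint supports if
\begin{itemize}
\item each set $\{|h_i|\ge1\}$ has measure at least $b/N$,
\item the kernel $\rho(t,u)-b\sum_ih_i(t)h_i(u)$ is positive semidefinite, and
\item $\kappa^2\le1/(bN)$.
\end{itemize}
Independent cells are $1/2$-rough with respect to their indicators. The kernel $e^{-N|t-u|}$ is $1/9$-rough with respect to tents of height $2$ on $N$ equal cells. Indeed $\kappa^2\le1/N$, and $h=\sum a_ih_i$ has squared Cameron--Martin norm $(2N)^{-1}\int(h'^2+N^2h^2)\le9\sum a_i^2$.

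For $a\in\R^N$ let $\Theta(a)$ consist of the changes $\sum_i\pm a_{\pi(i)}h_i$, with arbitrary signs and an arbitrary permutation $\pi$.

\begin{theorem}\label{opt}
Grant A1) with $v=1$. Let the noise be $b$-rough, let $s^*\in[b,1-b]$ and let $\nu$ be Lebesgue measure. There is $M=M(\alpha,\beta,b)$ with the following property for every $a\in\R^N$. If some level $\alpha$ test based on $Y_\theta$ has power at least $\beta$ on $\Theta(a)$, then $\Pow_*(M\theta)\ge\beta$ for all $\theta\in\Theta(a)$. The competing test may depend on $a$, $\rho$ and $s^*$.
\end{theorem}

Adding a supremum norm component to an $L^p$ test does not achieve this.

\begin{example}
Take $N\to\infty$ independent cells. Let $\theta=\log\log N$ on $k=\lfloor\sqrt N/\log N\rfloor$ cells and $\theta=0$ elsewhere. Then $S_*(\theta)\to\infty$, and $S_p(\theta)\to0$ for each fixed $p$. The critical value of the supremum norm test is at least $(1-o(1))\sqrt{2\log N}$. By \eqref{basic} the supremum of $|Y_\theta|$ over the $k$ cells is at most $(1+o_\p(1))\sqrt{\log N}$, so this test has limiting power at most $\alpha$ as well. A procedure that rejects only if one of a fixed finite set of these tests does has limiting power at most the sum of their levels. The exponential test is consistent.
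\end{example}

\section{Proofs}\label{sec5}

Throughout, $g$ is a standard normal variable with distribution function $\Psi$, and $\norm\cdot_{L^2}$ is the $L^2$ norm of a random variable.

\subsection{Some Facts about Gaussian Measures}

Let $X$ be a centered Gaussian element of a separable Banach space. We use the following known results. For G1) and the Poincar\'e inequality see \citet{Bogachev}.
\begin{enumerate}
\item[G1)] If $T$ is convex and lower semicontinuous, then $(x,y)\mapsto\p(T(X+x)\le y)$ is log-concave. If $A$ is closed and convex, then $x\mapsto\Psi^{-1}(\p(X+x\in A))$ is concave \citep{Ehrhard}.
\item[G2)] For closed symmetric convex sets, $\p(X\in A_1\cap\dots\cap A_k)\ge\prod_j\p(X\in A_j)$ \citep{Royen}. The finite dimensional statement suffices, as such sets are countable intersections of symmetric slabs.
\item[G3)] If $g,g'$ are jointly standard normal with correlation $r$, then $|\mathrm{Cov}(f_1(g),f_2(g'))|\le|r|\,\norm{f_1(g)}_{L^2}\norm{f_2(g')}_{L^2}$ \citep{Gebelein}.
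\end{enumerate}
Let $O_\tau$, $\tau\in\R$, be a sequence of independent stationary Gaussian processes with covariance $e^{-|\tau-\tau'|}$. For $f$ in the Gaussian Sobolev space $W^{1,2}$ put $\mathcal E(f)=\E|\nabla f(O_0)|_{\ell^2}^2$. The Poincar\'e inequality states $\Var f(O_0)\le\mathcal E(f)$. The next lemma comes from the decomposition of \citet{LZ}.

\begin{Lemma}\label{LZ}
For $f\in W^{1,2}$ and countable $Q\subset[0,h]$ we have $\E\sup_{\tau\in Q}|f(O_\tau)-f(O_0)|^2\le18h\,\mathcal E(f)$.
\end{Lemma}
\begin{proof}
It suffices to treat finite $Q$, and then, by density, smooth cylindrical $f$ with bounded derivatives. Let $M$ and $\hat M$ be the martingale parts of $f(O_\tau)$ and $f(O_{h-\tau})$ on $[0,h]$. Since $O$ is reversible, the drift terms cancel in
\[
2\big(f(O_\tau)-f(O_0)\big)=M_\tau-(\hat M_h-\hat M_{h-\tau}).
\]
Both martingales have second moment $2h\,\mathcal E(f)$ at time $h$. Apply Doob's inequality.
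\end{proof}

\subsection{Cusum Tests with a Convex Integrand}

Theorems \ref{main} and \ref{exp} follow from one statement. Let $\nu$ be a probability measure on $[0,1]$, and in this subsection write $\kappa=\kappa_\nu\in(0,1]$. Let $(\varphi_t)$ be a measurable family of even convex functions with $\varphi_t(0)=0$ and $\varphi_t(1)=1$. Assume that for some $\Gamma\ge2$
\begin{equation}\label{B}
\begin{gathered}
\varphi_t(x)\ge|x|^\Gamma/\Gamma\quad(|x|\le1),\qquad \varphi_t(x)\le\Gamma e^{x^2/8}\quad(x\in\R),\\
\norm{\varphi_t(g+x)}_{L^2}\le\Gamma\varphi_t(\Gamma x)\quad(|x|\ge1).
\end{gathered}
\end{equation}
Put $d_t(x)=x^2$ for $|x|\le1$ and $d_t(x)=\varphi_t(x)$ for $|x|>1$. For $\xi\in L^1(\nu)$ define
\begin{align*}
F(\xi)&=\int\varphi_t(\xi_t)\,\nu(dt),& T(\xi)&=\sup_{s\in I}F(Z(s)+w(s)\xi),\\
D(\xi)&=\int d_t(\xi_t)\,\nu(dt),& S(\xi)&=\inf\{\lambda>0:D(\xi/\lambda)\le\kappa\}.
\end{align*}
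We regard $Z$ as a Gaussian element of $C([0,1],L^1(\nu))$. The function $F$ is even, convex and, by Fatou's lemma, lower semicontinuous. In particular its supremum along a continuous path may be taken over a countable dense set of times. Since $d_t(x)/x$ is nondecreasing for $x>0$,
\begin{equation}\label{star}
D(\lambda\xi)\ge\lambda D(\xi)\qquad(\lambda\ge1).
\end{equation}
Let $q$ satisfy $\p(T(0)<q)\le1-\alpha\le\p(T(0)\le q)$.

\begin{proposition}\label{core}
There are $c_1,c_2>0$, depending only on $\alpha$ and $\Gamma$, such that for all $\xi\in L^1(\nu)$
\[
\max\{\alpha,\,1-2e^{-c_1S(\xi)^2}\}\le\p(T(\xi)>q)\le\p(T(\xi)\ge q)\le\alpha+c_2S(\xi).
\]
\end{proposition}

In the rest of this subsection, constants in $\lesssim$ depend only on $\alpha$, $\Gamma$ and any displayed subscripts. Write $G=Z(1/2)$ and $m=\E F(G)$. Then $\p(|g|>1)\le m\le2\Gamma$. We view $F(G+\xi)$ as a function of the standard normal sequence in $G_t=\sum_je_{t,j}g_j$.

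\begin{Lemma}\label{mom}
If $D(2\Gamma\xi)<\infty$, then
\[
0\le\E F(G+\xi)-m\lesssim D(2\Gamma\xi),\qquad \mathcal E\big(F(\cdot+\xi)\big)^{1/2}\lesssim\kappa+D(2\Gamma\xi).
\]
In particular $\Var F(G)\lesssim\kappa^2$.
\end{Lemma}
\begin{proof}
Convexity gives $|\varphi_t'(y)|\le\varphi_t(y+1)+\varphi_t(y-1)$, and $\norm{\varphi_t(g+x)}_{L^2}$ increases with $|x|$. So by \eqref{B}
\begin{equation}\label{der}
\norm{\varphi_t(g+x)}_{L^2}+\norm{\varphi_t'(g+x)}_{L^2}\quad
\begin{cases}\lesssim_L1,&|x|\le L,\\ \lesssim\varphi_t(2\Gamma x),&|x|\ge1.\end{cases}
\end{equation}
The function $m_t(x)=\E\varphi_t(g+x)$ is even and convex, with $m_t''(x)=\E[\varphi_t(g+x)(g^2-1)]$. Hence $0\le m_t(x)-m_t(0)\lesssim x^2$ and $|m_t'(x)|\lesssim|x|$ for $|x|\le1$. With \eqref{der} this proves the first claim.

By \eqref{der}, $F(G+\xi)$ is a Bochner integral in $W^{1,2}$, with gradient $\int\varphi_t'(G_t+\xi_t)e_t\,\nu(dt)$. Let $J=\{|\xi|\le1\}$. By Minkowski's inequality the integral over $J^c$ has $L^2$ norm $\lesssim D(2\Gamma\xi)$. The squared $L^2$ norm of the integral over $J$ is
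\[
\iint_{J\times J}\rho(t,u)\Big[m_t'(\xi_t)m_u'(\xi_u)+\mathrm{Cov}\big(\varphi_t'(G_t+\xi_t),\varphi_u'(G_u+\xi_u)\big)\Big]d\nu\,d\nu .
\]
By Cauchy--Schwarz the first term contributes $\lesssim\kappa\int_J\xi^2d\nu\le\kappa D(\xi)$. By G3) the second contributes $\lesssim\kappa^2$.
\end{proof}

For $s=(1+e^{-2\tau})^{-1}$ put $U_\tau=\cosh(\tau)Z(s)$. Comparing covariances shows that $U_\tau(t)=\sum_je_{t,j}O_{\tau,j}$ with $O$ as in Lemma \ref{LZ}. So $U$ is stationary and $U_0=G$.

\begin{Lemma}\label{sup}
We have $\E(T(\xi)-m)_+\lesssim\kappa+D(4\Gamma\xi)$ and $|q-m|\lesssim\kappa$.
\end{Lemma}
\begin{proof}
Assume $D(4\Gamma\xi)<\infty$. Let $m'=\E F(G+2\xi)\ge m$, $f_0=F-m$ and $f_1=F(\cdot+2\xi)-m'$. With $a=1/\cosh\tau$,
\[
Z(s)+w(s)\xi=a\big(U_\tau+w(s)\xi\big)+(1-a)w(s)\xi .
\]
Since $0\le w\le2$, we have $F(U_\tau+w(s)\xi)\le F(U_\tau)\vee F(U_\tau+2\xi)$. Jensen's inequality gives $F(w(s)\xi)\le F(2\xi)\le m'$. Therefore
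\[
T(\xi)\le m'+\sup_\tau\frac{f_0(U_\tau)_++f_1(U_\tau)_+}{\cosh\tau}.
\]
By Lemmas \ref{LZ} and \ref{mom} and the Poincar\'e inequality, the supremum of the numerator over an interval of length one has mean $\lesssim\kappa+D(4\Gamma\xi)$. Sum over the intervals $[j,j+1]$, $j\in\mathbb Z$, and bound $m'-m$ by Lemma \ref{mom}. This proves the first claim.

Since $\p(T(0)\ge q)\ge\alpha$, Markov's inequality gives $q-m\lesssim\kappa$. Since $F(G)\le T(0)$, we have $\p(F(G)\le q)\ge1-\alpha$, and Chebyshev's inequality gives $m-q\lesssim\kappa$.
\end{proof}

The next lemma replaces strict convexity. Let $\Delta_x\varphi_t(y)=\varphi_t(y+x)+\varphi_t(y-x)-2\varphi_t(y)$. This is nonnegative and increases with $|x|$.

\begin{Lemma}\label{second}
Let $A\subset L^1(\nu)$ be closed, symmetric and convex with $\p(G\in A)\ge\delta>0$. Then for all $t$ and $x$
\[
\E\big[\Delta_x\varphi_t(G_t)\1\{G\in A\}\big]\gtrsim_\delta x^2\wedge1 .
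\]
\end{Lemma}
\begin{proof}
The element $G-G_t\rho(t,\cdot)$ is independent of $G_t$. By G1) the function $r(y)=\p(G\in A\mid G_t=y)$ is even and log-concave, so it decreases in $|y|$. For $a=\delta/2$ we have $\delta\le\p(|g|\le a)+r(a)\le a+r(a)$. Thus $r\ge\delta/2$ on $[-a,a]$, and the expectation is $\gtrsim_\delta\int_{-a}^a\Delta_x\varphi_t(y)\,dy$. For $0\le x\le a/2$ this integral equals
\[
2\int_0^x\big(\varphi_t(a+u)-\varphi_t(a-u)\big)du\ \ge\ 2x^2\,\frac{\varphi_t(a/2)}{a/2}\ \gtrsim_\delta\ x^2 .
\]
Larger $|x|$ are covered by monotonicity.
\end{proof}

\begin{Lemma}\label{below}
There is $c_0=c_0(\alpha,\Gamma)>0$ such that $\p(T(0)\le q-c_0\kappa)\ge c_0$.
\end{Lemma}
\begin{proof}
\textbf{Step 1: An undetectable perturbation.}
We use a least favourable prior of the kind familiar from $L^2$ testing. The positive operator $R=\int e_t\otimes e_t\,\nu(dt)$ on $\ell^2$ has trace $1$ and Hilbert--Schmidt norm $\kappa$. Let $\varepsilon=1-\alpha$ and $\Sigma=\varepsilon R/\kappa$, so that $\Sigma\preceq\mathrm{Id}$. Take $\zeta\sim\mathcal N(0,\Sigma)$ independent of $G$, and put $\eta_t=\langle e_t,\zeta\rangle$. Then
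\begin{equation}\label{eta}
\Var\,\eta_t\le1,\qquad \int\Var\,\eta_t\,\nu(dt)=\varepsilon\,\mathrm{tr}(R^2)/\kappa=\varepsilon\kappa .
\end{equation}
If $\sigma_j$ are the eigenvalues of $\Sigma$, the Kullback--Leibler divergence of the law of $G+\eta$ from that of $G$ is at most $\frac12\sum_j(\sigma_j-\log(1+\sigma_j))\le\varepsilon^2/4$. Let $A=\{F\le q\}$. As $\p(G\in A)\ge\varepsilon$, Pinsker's inequality gives $\p(G+\eta\in A)\ge\varepsilon/2$.

The pair $(G+\eta,G-\eta)$ has the law of $(G^0+G^1,G^0+G^2)$, where the $G^i$ are independent and their coefficient sequences have covariances $\mathrm{Id}-\Sigma$, $2\Sigma$ and $2\Sigma$. Conditioning on $G^0$ and using Jensen's inequality, we obtain
\[
\p(G\in A_\eta)\ge\varepsilon^2/4,\qquad A_\eta=(A-\eta)\cap(A+\eta).
\]
With $\delta=\varepsilon^2/8$, the event $E=\{\p(G\in A_\eta\mid\eta)\ge\delta\}$ therefore has probability at least $\delta$.

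\textbf{Step 2: One time point.}
If $G\in A_\eta$, then
\[
2(q-F(G))\ge F(G+\eta)+F(G-\eta)-2F(G)=\int\Delta_{\eta_t}\varphi_t(G_t)\,\nu(dt).
\]
The set $A_\eta$ is closed, symmetric and convex. Lemma \ref{second}, applied conditionally on $\eta$, gives
\[
\E(q-F(G))_+\gtrsim\int\E\big[\1_E(\eta_t^2\wedge1)\big]\nu(dt).
\]
The event $E\cap\{\eta_t^2\ge\delta^2\Var(\eta_t)/4\}$ has probability at least $\delta/2$. By \eqref{eta} it follows that $\E(q-F(G))_+\gtrsim\kappa$. Lemmas \ref{mom} and \ref{sup} give $\E(q-F(G))^2\lesssim\kappa^2$. The Paley--Zygmund inequality now yields $c=c(\alpha,\Gamma)>0$ with
\begin{equation}\label{onetime}
\p(F(G)\le q-2c\kappa)\ge2c .
\end{equation}

\textbf{Step 3: All time points.}
Let $y=q-c\kappa$. Since $F\ge0$, \eqref{onetime} implies $y\ge c\kappa$. Also $m-y\lesssim\kappa$ and $m\gtrsim1$. Together these give $y\gtrsim1$.

By Lemma \ref{LZ} and $\mathcal E(F)\lesssim\kappa^2$, there is $h=h(\alpha,\Gamma)>0$ such that $\sup_{0\le\tau\le h}F(U_\tau)>F(U_0)+c\kappa$ has probability at most $c$. By \eqref{onetime} and stationarity, each event
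\[
E_j=\{F(U_\tau)\le y\text{ for all }\tau\in[jh,(j+1)h]\}
\]
has probability at least $c$. As in Lemma \ref{sup}, $\E\sup_{|\tau|\ge L}F(U_\tau)/\cosh\tau\lesssim e^{-L}$. So for an integer $k=k(\alpha,\Gamma)$ the event
\[
E_\infty=\{F(U_\tau)\le y\cosh\tau\text{ for all }|\tau|\ge kh\}
\]
has probability at least $1/2$. Since $F(Z(s))\le F(U_\tau)/\cosh\tau$, we have $T(0)\le y$ on $E_\infty\cap E_{-k}\cap\dots\cap E_{k-1}$. Each of these events says that $Z$ lies in a closed symmetric convex set. By G2) their intersection has probability at least $c^{2k}/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{core}]
By G1) the function $P(\xi,y)=\p(T(\xi)\le y)$ is jointly log-concave, and it is even in $\xi$. By Lemma \ref{below}, $P(0,\cdot)$ is positive at a point to the left of $q$, so it is continuous at $q$. Thus $P(0,q)=1-\alpha$ and $P(\xi,q)\le1-\alpha$ for all $\xi$. This also settles the case $S(\xi)=0$, in which $\xi=0$.

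\textbf{Upper bound.}
Let $0<S(\xi)<\infty$, $u=4\Gamma S(\xi)$ and $\xi'=\xi/u$. By monotone convergence $D(4\Gamma\xi')\le\kappa$. By Lemma \ref{sup} there is $K=K(\alpha,\Gamma)>0$ with $P(\xi',q+K\kappa)\ge1/2$. Let $u'=2uK/c_0$. If $u+u'>1$, the claim is trivial for large $c_2$. Otherwise
\[
(\xi,\,q-uK\kappa)=u\,(\xi',q+K\kappa)+u'\,(0,q-c_0\kappa)+(1-u-u')\,(0,q).
\]
Log-concavity and Lemma \ref{below} give
\[
\p(T(\xi)<q)\ge2^{-u}c_0^{\,u'}(1-\alpha)\ge1-\alpha-c_2S(\xi).
\]

\textbf{Lower bound.}
We first show that for each $\varepsilon>0$ there is $K_\varepsilon=K_\varepsilon(\alpha,\Gamma)\ge1$ with
\begin{equation}\label{claim}
D(\xi/2)\ge K_\varepsilon\kappa\quad\Longrightarrow\quad P(\xi,q)\le\varepsilon .
\end{equation}
Since $w(1/2)=1$, we have $T(\xi)\ge F(G+\xi)=F(G)+I_1+I_2$. Here $I_1$ and $I_2$ are the integrals of $\varphi_t(G_t+\xi_t)-\varphi_t(G_t)$ over $J=\{|\xi|\le L\}$ and over $J^c$, for some $L\ge2$.

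On $J^c$ let $b_t=\varphi_t(\xi_t/2)\ge L/2$. The integrand is at least $b_t(1-V_t)$, where
\[
V_t=\1\{|G_t|>L/2\}+2\varphi_t(G_t)/L,\qquad \E V_t\lesssim1/L .
\]
Let $D_2=\int_{J^c}b_t\,\nu(dt)$. By Markov's inequality we can fix $L=L(\varepsilon,\Gamma)$ such that $I_2\ge D_2/2$ with probability at least $1-\varepsilon/3$. If $D_2=\infty$, apply this to $b_t\wedge k$ and let $k\to\infty$.

Let $D_1=\int_J\xi^2d\nu$. Lemma \ref{second} with $A=L^1(\nu)$ gives $\E I_1\gtrsim_\varepsilon D_1$. By \eqref{der} the integrand of $I_1$ has $L^2$ norm $\lesssim_\varepsilon|\xi_t|$. So G3) and Cauchy--Schwarz give $\Var\,I_1\lesssim_\varepsilon\kappa D_1$. Apply Chebyshev's inequality to $I_1$ and $F(G)$, and use $|q-m|\lesssim\kappa$. With probability at least $1-\varepsilon$,
\[
T(\xi)-q\ge cD_1+D_2/2-K\big(\kappa+\sqrt{\kappa D_1}\big),
\]
where $c,K>0$ depend on $\alpha,\Gamma,\varepsilon$. The right side is positive once $(D_1+D_2)/\kappa$ is large. Since $D(\xi/2)\lesssim_\varepsilon D_1+D_2$, this proves \eqref{claim}.

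By \eqref{star}, $S(\xi)\ge3K_\varepsilon$ implies $P(\xi,q)\le\varepsilon$. This covers $S(\xi)=\infty$. Otherwise let $z=\Psi^{-1}(1-\alpha)$, $\varepsilon=\Psi(z-1)$ and $S_0=3K_\varepsilon$. By G1) the function $\lambda\mapsto\Psi^{-1}(P(\lambda\xi/S(\xi),q))$ is concave. It equals $z$ at $0$ and is at most $z-1$ at $S_0$. Hence $P(\xi,q)\le\Psi(z-S(\xi)/S_0)$ when $S(\xi)\ge S_0$. For small enough $c_1$ this gives $P(\xi,q)\le2e^{-c_1S(\xi)^2}$ for all $\xi$.
\end{proof}

\subsection{Theorem \ref{main} and its Corollaries}

\begin{proof}[Proof of Theorem \ref{main}]
Constants depend on $\alpha$ and $\Lambda$. Doubling and convexity give
\begin{equation}\label{doubling}
\varphi(\lambda x)\le\Lambda\lambda^{\log_2\Lambda}\varphi(x)\quad(\lambda\ge1),\qquad
\varphi((1+\delta)x)\le(1+\Lambda\delta)\varphi(x)\quad(0\le\delta\le1).
\end{equation}
We first show $q_\varphi\asymp1$. By \eqref{basic} and \eqref{doubling}, $\E\int\varphi(v\sup_s|Z(s)|)\lesssim1$. As $\norm f_\varphi\le1+\int\varphi(f)$, this gives $q_\varphi\lesssim1$. Next suppose $\norm{vG}_\varphi\le x$. Then $\{t:|G_t|\ge2x\}$ has mass at most $1/2$ under the probability measure $\varphi(v(t))dt$. By Markov's inequality for the complement, this has probability at most $2\p(|g|<2x)\le4x$. So $q_\varphi\ge(1-\alpha)/4$.

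Now put $\xi=\theta/v$ and
\[
\varphi_t(x)=\frac{\varphi(v(t)x/q_\varphi)}{\varphi(v(t)/q_\varphi)},\qquad
\frac1q=\int\varphi(v/q_\varphi),\qquad \nu(dt)=q\,\varphi(v(t)/q_\varphi)\,dt .
\]
Each $\varphi_t$ satisfies \eqref{doubling}. For $|x|\ge1$ we have $|g+x|\le(1+|g|)|x|$. Hence \eqref{B} holds with $\Gamma=\Gamma(\Lambda)$. Also $\xi\in L^1(\nu)$, because $|x|\le1+\varphi_t(x)$.

The statistic $\sup_s\norm{Y_\theta(s)}_\varphi$ is at most $q_\varphi$ exactly when $T(\xi)\le q$. By \eqref{doubling} the same holds with strict inequalities. So $q$ is a $(1-\alpha)$-quantile of $T(0)$ and $\Pow_\varphi(\theta)=\p(T(\xi)>q)$. Since $q_\varphi\asymp1$, we have $\kappa_\nu\asymp\kappa_\varphi$ and $D(\theta/v)\asymp D_\varphi(\theta)$ for all $\theta$. By \eqref{star}, which also holds for $D_\varphi$, it follows that $S(\xi)\asymp S_\varphi(\theta)$. Proposition \ref{core} finishes the proof.
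\end{proof}

\begin{proof}[Proof of Corollaries \ref{thr} and \ref{ts}]
Corollary \ref{thr} i) follows from \eqref{bounds} and homogeneity. For ii), the two statements about the power are equivalent to $S_\varphi(\theta)\to\infty$ and $S_\varphi(\theta)\to0$, respectively. For $\lambda\ge1$ we have $\lambda D_\varphi(\theta)\le D_\varphi(\lambda\theta)\le\Lambda\lambda^{2+\log_2\Lambda}D_\varphi(\theta)$. So $S_\varphi(\theta)$ tends to $\infty$ or to $0$ exactly when $D_\varphi(\theta)/\kappa_\varphi$ does.

In Corollary \ref{ts}, $2\sqrt n\,\U_n$ converges weakly to $Y_\theta$. By the portmanteau theorem every limit point lies between $\p(T(\xi)>q)$ and $\p(T(\xi)\ge q)$, and Proposition \ref{core} bounds both. The same argument applies to the exponential test, whose statistic is continuous in $Y_\theta/v$ for the supremum norm.
\end{proof}

\begin{proof}[Proof of Corollary \ref{bump}]
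Here $\kappa_p=\kappa$ and $D_p(\theta)=\int d(\theta)$ with $d(x)=x^2(1\vee|x|)^{p-2}$. This increases with $p$, so $S_p\le S_{p'}$. We have $0\le\Phi_\gamma\le1$ and $\int\Phi_\gamma\lesssim\ell$, and $\Phi_\gamma\ge1/2$ on an interval of length $\ell$. Since $d(x)/x$ is nondecreasing,
\[
\ell\,d(a/2)\le\int d(a\Phi_\gamma)\lesssim\ell\,d(a),\qquad\text{and hence}\qquad 1/S_p(\Phi_\gamma)\asymp d^{-1}(\kappa/\ell).
\]
Apply Corollary \ref{thr}.
\end{proof}

\subsection{Theorem \ref{exp}: The Exponential Test}

\begin{proof}
i) Take $\varphi_t(x)=(e^{x^2/8}-1)/(e^{1/8}-1)$. Since $\E e^{(g+x)^2/4}=\sqrt2\,e^{x^2/2}$, condition \eqref{B} holds with $\Gamma=8$. The statistic $T_*$ is an increasing affine function of $T(\theta/v)$. Moreover $e^{x^2/8}-1\le d_t(x)\le8(e^{x^2/8}-1)$, so $S(\theta/v)\asymp S_*(\theta)$. Apply Proposition \ref{core}.

ii) For this $\nu$ we have $\kappa_\nu=\kappa_\varphi$ and $\theta/v\in L^1(\nu)$. By \eqref{doubling}, $D_\varphi(\theta)\lesssim_\Lambda\int(e^{\theta^2/v^2}-1)\,d\nu$ for all $\theta$. Hence $S_\varphi\lesssim_\Lambda S_*$. If $\Pow_\varphi(\theta)\le\alpha+\varepsilon$, the claim follows from $\Pow_*\ge\alpha$. Otherwise $S_\varphi(\theta)\ge\varepsilon/c_2$, and i) gives $\Pow_*(M\theta)\ge1-\varepsilon$ for a suitable $M(\alpha,\Lambda,\varepsilon)$.

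iii) Repeat the proof of Corollary \ref{bump} with $d(x)=e^{x^2}-1$.
\end{proof}

\subsection{Proposition \ref{nosingle} and Theorem \ref{opt}: Bounds for All Tests}

We use the second moment method \citep{Baraud,Ingster}. The squared Cameron--Martin norm of $w$ with respect to $2B_1$ is $\omega_0=(s^*\vee(1-s^*))/(s^*\wedge(1-s^*))$. Suppose we observe $2B_i+x_iw$, $i\le N$, with a random vector $x$. Let $x'$ be an independent copy of $x$. The $\chi^2$ divergence from the case $x=0$ equals $\E e^{\omega_0\langle x,x'\rangle}-1$. So if a level $\alpha$ test has average power at least $\beta$, then
\begin{equation}\label{chi}
\E e^{\omega_0\langle x,x'\rangle}\ge1+4(\beta-\alpha)^2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{nosingle}]
Choose distinct $p_1,\dots,p_J\in[1,2]$ and a large number $R$. Divide $[0,1]$ into intervals $A_j$ with lengths proportional to $R^{-p_j^2/2}$. On $A_j$ let the noise be $R^{p_j}g_j$, with independent standard normal $g_j$. The mass of $A_j$ under $v^pdt$ is proportional to $R^{-(p-p_j)^2/2}$. So for $R$ large and $p=p_j$, the interval $A_j$ carries at least half of the total mass.

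Let $\theta_j=av\1_{A_j}$. Since $\kappa_p\le\int v^p$, we get $S_{p_j}(\theta_j)\ge a/2$. Theorem \ref{main} with $\Lambda=4$ provides $a=a(\alpha,\beta)$ with $\Pow_{p_j}(\theta_j)\ge\beta$ for all $j$. For the uniform prior on the changes $M\theta_j$, the left side of \eqref{chi} equals $1+(e^{M^2a^2}-1)/J$. So \eqref{chi} fails when $J$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
We may assume $a_i\ge0$. By roughness, $Z$ has the law of $\sqrt b\sum_i2B_ih_i$ plus an independent process. A test based on $Y_\theta$ is therefore a randomized test based on $2B_i+x_iw$, where $x_i=\pm a_{\pi(i)}/\sqrt b$. Choose the signs and $\pi$ uniformly at random, and let $\omega=\omega_0/b\le b^{-2}$.

A randomly permuted vector is negatively associated, so the mean of a product of nonnegative increasing functions of its distinct coordinates is at most the product of the means \citep{JP}. Comparing power series gives $\cosh(xy)-1\le\frac12(e^{x^2}-1)(e^{y^2}-1)$. Thus
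\[
\E e^{\omega_0\langle x,x'\rangle}=\E\prod_i\cosh(\omega a_ia_{\pi(i)})\le\prod_i\frac1N\sum_j\cosh(\omega a_ia_j)\le\exp\Big(\frac1{2N}\Big(\sum_i(e^{\omega a_i^2}-1)\Big)^2\Big).
\]
By \eqref{chi}, $\sum_i(e^{\omega a_i^2}-1)\ge c\sqrt N$ with $c=c(\alpha,\beta)>0$. Every $\theta\in\Theta(a)$ then satisfies
\[
\int(e^{\theta^2/b^2}-1)\,dt\ge\frac bN\sum_i(e^{\omega a_i^2}-1)\ge c\,b^{3/2}\kappa .
\]
Since $e^{\lambda y}-1\ge\lambda(e^y-1)$ for $\lambda\ge1$ and $y\ge0$, this bounds $S_*(\theta)$ below by a positive constant depending only on $\alpha,\beta,b$. Theorem \ref{exp} i) completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aue et al.(2018)]{Aue} Aue, A., Rice, G. and S\"onmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. \emph{J. R. Stat. Soc. B} 80.

\bibitem[Baraud(2002)]{Baraud} Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8.

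\bibitem[Bastian(2025)]{Bastian} Bastian, P. (2025). Choosing the right norm for change point detection in functional data. arXiv:2501.04476.

\bibitem[Blanchard and Fermanian(2021)]{BF} Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

\bibitem[Bogachev(1998)]{Bogachev} Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

\bibitem[Dette et al.(2020)]{Dette} Dette, H., Kokot, K. and Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. \emph{Ann. Statist.} 48.

\bibitem[Donoho and Jin(2004)]{DJ} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32.

\bibitem[Ehrhard(1983)]{Ehrhard} Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53.

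\bibitem[Fan et al.(2015)]{Fan} Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83.

\bibitem[Gebelein(1941)]{Gebelein} Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21.

\bibitem[Giessing and Fan(2020)]{GF1} Giessing, A. and Fan, J. (2020). Bootstrapping $\ell_p$-statistics in high dimensions. arXiv:2006.13099.

\bibitem[Giessing and Fan(2023)]{GF2} Giessing, A. and Fan, J. (2023). A bootstrap hypothesis test for high-dimensional mean vectors. arXiv:2309.01254.

\bibitem[G\"otze et al.(2019)]{GNSU} G\"otze, F., Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. \emph{Bernoulli} 25.

\bibitem[He et al.(2021)]{He} He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. \emph{Ann. Statist.} 49.

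\bibitem[Ingster and Suslina(2003)]{Ingster} Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Joag-Dev and Proschan(1983)]{JP} Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11.

\bibitem[Kirch et al.(2026)]{Kirch} Kirch, C., Rano\v{s}ov\'a, H. and Wendler, M. (2026). Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.

\bibitem[Kock and Preinerstorfer(2023)]{KP1} Kock, A. B. and Preinerstorfer, D. (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. \emph{Bernoulli} 29.

\bibitem[Kock and Preinerstorfer(2024)]{KP2} Kock, A. B. and Preinerstorfer, D. (2024). Enhanced power enhancements for testing many moment equalities: beyond the $2$- and $\infty$-norm. arXiv:2407.17888.

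\bibitem[Liu et al.(2021)]{Liu} Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49.

\bibitem[Lyons and Zheng(1988)]{LZ} Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158.

\bibitem[Pinelis(2010)]{Pinelis} Pinelis, I. (2010). Asymptotic efficiency of $p$-mean tests for means in high dimensions. arXiv:1006.0505.

\bibitem[Royen(2014)]{Royen} Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48.

\bibitem[Sharipov et al.(2016)]{Sharipov} Sharipov, O., Tewes, J. and Wendler, M. (2016). Sequential block bootstrap in a Hilbert space with application to change point analysis. \emph{Canad. J. Statist.} 44.

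\bibitem[Wang et al.(2024)]{WYT} Wang, Y., Yang, P. and Tsybakov, A. B. (2024). Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.

\bibitem[Zhang et al.(2022)]{Zhang} Zhang, Y., Wang, R. and Shao, X. (2022). Adaptive inference for change points in high-dimensional data. \emph{J. Amer. Statist. Assoc.} 117.

\bibitem[Zhao and Feng(2026)]{Zhao} Zhao, P. and Feng, L. (2026). Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976.

\end{thebibliography}
\end{document}
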